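# Global Self-Normalization of SELU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wide network of scaled exponential linear units (SELUs), the mean and variance of the activations pass from layer to layer through a planar mapping. The mapping depends on the sum $\omega$ and the sum of squares $\tau$ of a unit's weights. Klambauer, Unterthiner, Mayr and Hochreiter showed with computer assistance that it has an attracting fixed point for $|\omega|\le0.1$ and $0.95\le\tau\le1.1$, provided the initial moments lie in a small box. We determine the fate of every initial mean and every positive initial variance, for all $\tau>0$ and all $|\omega|\le1/(\lambda\alpha)\approx0.569$. Between two explicit thresholds for $\tau$, one stable fixed point attracts everything. At or below the lower threshold the moments vanish, and at or above the upper threshold the variance diverges. The constant $1/(\lambda\alpha)$ is optimal: for every larger $\omega$, the outcome can depend on the initial moments. The proofs need no computer.

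## Introduction

A deep network is hard to train when its activations shrink or grow from layer to layer. Klambauer et al. [8] designed the SELU so that their mean $\mu$ and variance $\nu$ regulate themselves. The main theorem of [8] gives a stable and attracting fixed point on the domain
$$|\mu|\le0.1,\qquad 0.8\le\nu\le1.5,\qquad |\omega|\le0.1,\qquad 0.95\le\tau\le1.1 .$$
Its proof bounds a Jacobian on a fine grid and applies Banach's theorem. Two further theorems of [8] show that the variance moves in the right direction on certain other boxes, but they do not give convergence there.

The global results that we know concern centered weights, for which the variance obeys a scalar recursion [10]. Hayou et al. [6] give a sufficient condition for that recursion to be a contraction. Combette et al. [4] and Zaied [12] analyze its fixed points for bounded activations, and [12] obtains global attraction with an exact threshold. Martens et al. [9] express self-normalization through variance and correlation maps, and Joudaki and Hofmann [7] prove global attraction for correlation maps. Our case $\omega=0$ is of this scalar kind and is elementary. For $\omega\ne0$, mean and variance drive each other, and the signs of the coupling change across the plane.

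We solve this coupled problem on the largest symmetric range of $\omega$ on which the outcome never depends on the initial moments. On that range, the sufficient condition of [8] on $\tau$ is replaced by a necessary and sufficient one, and the restrictions on $(\mu,\nu)$ disappear.

## Globally Self-Normalizing Networks

**The Mapping of Mean and Variance.** The SELU is $f(z)=\lambda z$ for $z>0$ and $f(z)=\lambda\alpha(e^z-1)$ for $z\le0$. The constants $\lambda\approx1.05070$ and $\alpha\approx1.67326$ are fixed by $\mathrm Ef(G)=0$ and $\operatorname{Var}f(G)=1$, where $G$ is standard normal. We write
$$\beta=\lambda\alpha\approx1.75810,\qquad \delta=\beta-\lambda\approx0.70740 .$$
For weights with $\omega=\sum_iw_i$ and $\tau=\sum_iw_i^2$, the mapping of [8] is
$$g(\mu,\nu)=\Big(\mathrm Ef(\omega\mu+\sqrt{\tau\nu}\,G),\ \operatorname{Var}f(\omega\mu+\sqrt{\tau\nu}\,G)\Big).$$
It acts on the half-plane $\mathbb H=\mathbb R\times(0,\infty)$.

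**Definition 1 (Global self-normalization).** The pair $(\omega,\tau)$ is *globally self-normalizing* if $g$ has a stable fixed point in $\mathbb H$ that attracts every point of $\mathbb H$.

**Deriving the Two Thresholds.** Put $x_\pm=\max(\pm x,0)$. At very small and very large scales, $f$ looks like
$$h_0(x)=\lambda x_+-\beta x_-\qquad\text{and}\qquad h_\infty(x)=\lambda x_+ .$$
For $j\in\{0,\infty\}$, let $\rho_j$ be the unique solution of $\rho=\omega\,\mathrm Eh_j(\rho+G)$. Define
$$\tau_-(\omega)=\frac1{\operatorname{Var}h_0(\rho_0+G)},\qquad \tau_+(\omega)=\frac1{\operatorname{Var}h_\infty(\rho_\infty+G)} .$$
At the endpoint $\omega=1/\beta$ we set $\rho_0=-\infty$ and $\tau_-=\beta^{-2}$. For example,
$$\tau_-(0)=\Big(\frac{\lambda^2+\beta^2}2-\frac{\delta^2}{2\pi}\Big)^{-1},\qquad \tau_+(0)=\frac{2\pi}{\lambda^2(\pi-1)} .$$
Both thresholds decrease with $\omega$. Some rounded values are:

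| $\omega$ | $-1/\beta$ | $-0.1$ | $0$ | $0.1$ | $1/\beta$ |
|---|---|---|---|---|---|
| $\tau_-$ | 0.514 | 0.500 | 0.496 | 0.489 | 0.324 |
| $\tau_+$ | 3.356 | 2.786 | 2.658 | 2.525 | 1.835 |

**A Globally Attracting Fixed Point for Unnormalized Weights.** These thresholds govern the whole dynamics.

**Theorem 1 (Collapse, Self-Normalization, Explosion).** *Let $|\omega|\le1/(\lambda\alpha)$ and $\tau>0$. Then $0<\tau_-(\omega)<1<\tau_+(\omega)<\infty$, and every orbit $(\mu_n,\nu_n)$ of $g$ in $\mathbb H$ behaves as follows.*

1. *If $\tau\le\tau_-(\omega)$, then $(\mu_n,\nu_n)\to(0,0)$.*
2. *If $\tau_-(\omega)<\tau<\tau_+(\omega)$, then the orbit converges to the unique fixed point $(\mu_*,\nu_*)\in\mathbb H$. The Jacobian there has spectral radius less than one, so the fixed point is stable and the convergence is exponential.*
3. *If $\tau\ge\tau_+(\omega)$, then $\nu_n\to\infty$.*

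*In case 2, $\mu_*$ has the sign of $\tau-1$, and $\tau\nu_*$ increases from $0$ to $\infty$ with $\tau$.*

*Proof sketch* (details in Section A2.1). The fixed points lie on the curve along which the mean is stationary. A likelihood ratio inequality shows that the variance gain decreases strictly along this curve, which yields the thresholds and uniqueness.

For $\omega>0$ we compare the upper and lower limits of an orbit, in the spirit of the theory of mixed monotone maps [5, 11]. Our main estimate forces the two limits to agree.

For $\omega<0$ the mapping is an orientation-reversing embedding. We exclude orbits of period two and apply a theorem of Bonino [3]. Planar topology is used in a related way to prove global attraction in [1]. ∎

**The Bound on $|\omega|$ Is Optimal.** Immediately beyond $\omega=1/(\lambda\alpha)$, the initial moments begin to matter.

**Theorem 2 (Failure for Larger $|\omega|$).**

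1. *For every $\omega>1/\beta$ there is a $\tau>0$ such that $g$ has a fixed point in $\mathbb H$, while $\nu_n\to0$ on a nonempty open set of initial points.*
2. *For $\omega<-1/\sqrt{\lambda\beta}\approx-0.736$ and $\tau<\beta^{-2}$, the means fail to converge on a nonempty open set of initial points.*

**Scope of the Results.** As in [8], the theorems concern the mapping $g$. They therefore assume Gaussian net inputs and the same $(\omega,\tau)$ in every layer. We do not decide how far Theorem 1 extends into the interval $-1/\sqrt{\lambda\beta}\le\omega<-1/\beta$.

## Conclusion

For $|\omega|\le1/(\lambda\alpha)$, global self-normalization holds exactly when $\tau_-(\omega)<\tau<\tau_+(\omega)$. For $|\omega|\le0.1$ this window contains $[0.51,2.52]$, compared with $[0.95,1.1]$ in [8]. The basin of attraction is the entire half-plane.

## Appendix

Section A1 introduces coordinates and basic identities. Section A2 proves the two theorems and then the lemmata on which they rest.

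## A1 Background

**Gaussian functions.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
$$\psi(x)=\mathrm E(x+G)_+=\phi(x)+x\Phi(x),\qquad \Psi(x)=\int_{-\infty}^x\psi=\tfrac12\big(\Phi(x)+x\psi(x)\big).$$
Then $\psi(x)=x+\psi(-x)$. The functions $\Phi,\psi,\Psi$ are log-concave, so $\Phi/\phi$, $\psi/\Phi$ and $\Psi/\psi$ increase. The numerical inputs to the proofs are $\phi_0:=\phi(0)\approx0.39894$, $\phi(1)\approx0.24197$,
$$A:=\int(f'-\lambda)_+\,dz=\delta-\lambda\log\alpha\approx0.16652,$$
and the following values.

| $t$ | 0.45 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|
| $\Phi(-t)$ | 0.32636 | 0.30854 | 0.24196 | 0.15866 |
| $\psi(-t)$ | 0.21367 | 0.19780 | 0.14288 | 0.08332 |

"Chebyshev's inequality" will mean that two increasing functions of one random variable have nonnegative covariance.

**Coordinates of the net input.** For $(m,s)\in\mathbb H$ let $Z=m+sG$, and put
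$$M(m,s)=\mathrm Ef(Z),\qquad S(m,s)=\sqrt{\operatorname{Var}f(Z)},\qquad H(m,s)=S(m,s)/s .$$
With $c=\tau^{-1/2}$, the points $(m_n,s_n)=(\omega\mu_n,\sqrt{\tau\nu_n})$ form an orbit of
$$F(m,s)=\big(\omega M(m,s),\,S(m,s)/c\big).$$
The maps $g$ and $F$ are the two compositions of $(\mu,\nu)\mapsto(\omega\mu,\sqrt{\tau\nu})$ and $(M,S^2)$. Hence their fixed points correspond, with equal eigenvalues, and it suffices to study $F$. It extends continuously to $s=0$ by $F(m,0)=(\omega f(m),0)$.

**Scaled coordinates.** Put $r=m/s$ and $h_s(x)=f(sx)/s$. Let $U(r,s)$ and $D(r,s)$ be the mean and standard deviation of $h_s(r+G)$, and let $R=U/D$. These functions are continuous on $\mathbb R\times[0,\infty]$. We have $U=M/s$ and $D(r,s)=H(rs,s)$, so
$$r_{n+1}=\kappa R(r_n,s_n),\qquad s_{n+1}/s_n=D(r_n,s_n)/c,\qquad\kappa:=\omega c. \tag{1}$$
Subscripts on $M,S$ denote partial derivatives in $(m,s)$. Subscripts on $U,D,R$ denote partial derivatives in $(r,s)$.

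**Derivatives.** Let $Y=(f(Z)-M)/S$, $N=\mathrm Ef(Z)_-$, and
$$p=f'(Z)=\beta-f(Z)_--\delta\mathbf 1_{Z>0}.$$
Then
$$a:=M_m=U_r=\mathrm Ep=\beta-N-\delta\Phi(r),\qquad b:=S_m=D_r=\mathrm E[pY]. \tag{2}$$
At fixed $r$, the function $a$ decreases in $s$.

The function $k(z)=zf'(z)-f(z)$ is continuous, vanishes for $z\ge0$, and is strictly decreasing for $z<0$. Since $\partial_sh_s(x)=k(sx)/s^2$,
$$U_s=s^{-2}\,\mathrm Ek(Z)>0,\qquad D_s=s^{-2}\,\mathrm E[k(Z)Y]<0 . \tag{3}$$
We put $\eta=U_s/|D_s|$.

If $c_n$ are the orthonormal Hermite coefficients of $h_s(r+G)$, then $a=c_1$, $D^2=\sum_{n\ge1}c_n^2$ and $\mathrm Ep^2=\sum nc_n^2$. This gives the standard bounds
$$0<a\le D,\qquad D^2\le\tfrac12(a^2+\mathrm Ep^2)<\beta^2 . \tag{4}$$
At $s\in\{0,\infty\}$ we define $a$ and $b$ using $p=h_s'(r+G)$, and (4) persists. At $s=0$ we have $b<0$, and $D(\cdot,0)$ decreases from $\beta$ to $\lambda$. At $s=\infty$ we have $b>0$.

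## A2 Proofs of the Theorems

### A2.1 Proof of Theorem 1

**Fixed points.** By Lemma 3, the equation $r=\omega U(r,s)$ has exactly one solution $\rho(s)$. Write
$$\hat m(s)=s\rho(s),\qquad \hat D(s)=D(\rho(s),s).$$
The fixed points of $F$ are the points $(\hat m(s),s)$ with $\hat D(s)=c$. By the same lemma, $\hat D$ decreases strictly from $\tau_-^{-1/2}$ to $\tau_+^{-1/2}$, and $\hat D(1)=1$.

So a fixed point exists exactly when $\tau_-<\tau<\tau_+$. It is unique, and $s_*^2=\tau\nu_*$ increases from $0$ to $\infty$ with $\tau$. The function $U(\rho(s),s)$ has derivative $U_s/(1-\omega a)>0$ and vanishes at $s=1$, which gives the sign of $\mu_*$. It also gives $\partial_\omega\hat D=bU/(1-\omega a)>0$ at $s=0$ and $s=\infty$, so both thresholds decrease with $\omega$.

**Convergence for $\omega=0$.** Here $m_n=0$ and $s_{n+1}=S(0,s_n)/c=s_n\hat D(s_n)/c$. This scalar map is increasing by Lemma 2, so its orbits are monotone. All three cases follow from the monotonicity of $\hat D$.

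**Convergence for $0<\omega\le1/\beta$.** Since $f>-\beta$, we have $m_n\ge-1$ for $n\ge1$. By Lemma 4(d), the ratio $s_{n+1}/s_n$ is bounded away from zero. We denote lower and upper limits along the orbit by $\underline s,\bar s,\underline m,\bar m$.

*Step 1: if $\tau<\tau_+$, the orbit is bounded.* Take $v>1$ with $\hat D(v)<c$. If $m\le\hat m(v)$ and $s\le v$, then $\hat m(s)\le\hat m(v)$, and Lemmata 1–3 give
$$\omega M(m,s)\le\omega M(\hat m(v),s)\le\hat m(v),\qquad S(m,s)\le S(m,v)\le v\hat D(v)<cv .$$
Thus $\{m\le\hat m(v),\ s\le v\}$ is forward invariant. For large $v$ it contains the initial point.

*Step 2: if $\tau>\tau_-$, then $\underline s>0$.* Here $c<\hat D(0)\le\beta$, so $\kappa<1$. By Lemma 4(b), $r_n$ is bounded above. The function $\varphi=\kappa R(\cdot,0)$ is increasing by Lemma 4(a), and
$$D(r,0)\le c\quad\Longrightarrow\quad\varphi(r)<r. \tag{5}$$
For $r\ge0$ this follows from Lemma 4(b). For $r<0$, the hypothesis gives $r>\rho(0)$. Hence $\omega U(r,0)<r<0$, and $\varphi(r)=\omega U(r,0)\,c/D(r,0)<r$.

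Suppose $\underline s=0$. Choose times $n_j\to\infty$ at which $s_n$ reaches a new strict minimum. Then $s_{n_j-i}\to0$ for each fixed $i\ge1$. Along a diagonal subsequence,
$$m_{n_j-i}\to m^{(i)}\in[-1,0],\qquad r_{n_j-i}\to r^{(i)}\in[-\infty,\sup_n r_n].$$
We have $m^{(i)}=\omega f(m^{(i+1)})$, and $|\omega f(m)|<|m|$ for $m\ne0$. A bounded backward orbit of such a map is zero, so all $m^{(i)}=0$.

Lemma 4(c) and $s_{n_j}<s_{n_j-1}$ now give $D(r^{(1)},0)\le c$. In particular $r^{(1)}$ is finite. The same lemma gives $r^{(i)}=\varphi(r^{(i+1)})$, where $\varphi(-\infty)=-\infty$. By (5), the bounded sequence $r^{(i)}$ increases. Its limit is a fixed point of $\varphi$ with $D(r,0)\le c$, contradicting (5).

*Step 3: cases 1 and 2.* Let $\tau<\tau_+$. Pass to a subsequence with $m_{n+1}\to\bar m$ and $(m_n,s_n)\to(m,s)$. Then $\bar m=\omega M(m,s)\le\omega M(\bar m,s)$, so $\bar m\le\hat m(s)$. Likewise $\underline m\ge\hat m(s')$ for some $s'\in[\underline s,\bar s]$. By continuity, every limit point of $m_n$ lies in $\hat m([\underline s,\bar s])$.

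Next take subsequences with $s_{n+1}\to\bar s$ and with $s_{n+1}\to\underline s$. Since $S_s>0$, we obtain $x,y\in[\underline s,\bar s]$ with
$$H(\hat m(x),\bar s)\ge c\ \ \text{ if }\bar s>0,\qquad H(\hat m(y),\underline s)\le c\ \ \text{ if }\underline s>0 . \tag{6}$$

If $\bar s>0$, then $r=\hat m(x)/\bar s\ge\rho(0)$. Hence $c\le D(r,\bar s)<D(r,0)\le\hat D(0)$, that is, $\tau>\tau_-$. So for $\tau\le\tau_-$ we have $s_n\to0$ and $m_n\to\hat m(0)=0$.

If $\tau>\tau_-$, then $\underline s>0$ by Step 2. By Lemma 7, (6) is impossible unless $\underline s=\bar s$. The orbit therefore converges to the fixed point.

*Step 4: case 3.* Let $\tau\ge\tau_+$ and suppose $\underline s<\infty$. Step 2 gives $\underline s>0$. There is again a finite $y\ge\underline s$ with $\underline m\ge\hat m(y)$. This is trivial if $\underline m=\infty$. Otherwise the argument of Step 3 applies, because $M\ge\lambda\mathrm EZ_+-\beta$ keeps $(m_n,s_n)$ bounded along a subsequence with $m_{n+1}\to\underline m$.

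The function $\min(S,\lambda s)$ is nondecreasing in both $m$ and $s$, by Lemmata 1 and 2. Taking lower limits in $cs_{n+1}=S(m_n,s_n)$ gives $\min(H(\hat m(y),\underline s),\lambda)\le c$. Since $c<1$, this means $H(\hat m(y),\underline s)\le c$. But Lemma 7, with $x=v>y$, gives $H(\hat m(y),\underline s)>\hat D(v)>c$. This contradiction shows that $s_n\to\infty$.

**Convergence for $-1/\beta\le\omega<0$.** If $\tau\le\beta^{-2}$, then $\tau\le\tau_-$, and
$$|F(m,s)|^2\le\beta^{-2}\,\mathrm Ef(Z)^2<m^2+s^2$$
at every nonzero point of the closed half-plane. All orbits then tend to the origin. From now on let $\tau>\beta^{-2}$, so that $|\kappa|<1$.

*Step 1: three alternatives.* For $n\ge1$ we have $m_n\le1$. If $r_n\le1$, then $r_{n+1}\ge-2$ by Lemma 4(b). If $r_n>1$, then $s_n<1$ and $M(m_n,s_n)\le2\lambda$, so $m_{n+1}\ge-2$. Therefore
$$-2\max(1,s_n)\le m_n\le1\qquad(n\ge2). \tag{7}$$
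By Lemma 4(d), the increments of $\log s_n$ are bounded.

By Lemma 9, the only possible accumulation point in $\mathbb H$ is the fixed point. If the orbit accumulates there, it converges there. Otherwise its exits from a small ball around the fixed point would produce a second accumulation point in $\mathbb H$.

If the orbit has no accumulation point in $\mathbb H$, then (7) gives $|\log s_n|\to\infty$, so $s_n\to0$ or $s_n\to\infty$. It remains to show that these two alternatives force $\tau\le\tau_-$ and $\tau\ge\tau_+$, respectively.

*Step 2: suppose $s_n\to0$.* The sequence $m_n$ is bounded and $m_{n+1}=\omega f(m_n)+o(1)$, so $m_n\to0$. Assume $\tau>\tau_-$. Since $\rho(0)>0$,
$$|\kappa|<\hat D(0)/\beta<D(0,0)/\beta<0.81 .$$
By Lemma 4(a), $\varphi=\kappa R(\cdot,0)$ is a contraction, with constant $0.81\cdot1.22<1$. By Lemma 4(c), $r_{n+1}=\varphi(r_n)+o(1+|r_n|)$. Hence $r_n$ tends to the fixed point $r^\dagger$ of $\varphi$.

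Now $\varphi(\rho(0))=\rho(0)\,c/\hat D(0)<\rho(0)$, so $r^\dagger<\rho(0)$. Thus $s_{n+1}/s_n\to D(r^\dagger,0)/c>\hat D(0)/c>1$, a contradiction.

*Step 3: suppose $s_n\to\infty$.* By (7), $r_n$ is bounded. It therefore tends to the fixed point $r^\dagger$ of the contraction $\varphi=\kappa R(\cdot,\infty)$. Assume $\tau<\tau_+$. Since $\rho(\infty)<0$, we have $\varphi(\rho(\infty))=\rho(\infty)\,c/\hat D(\infty)<\rho(\infty)$, so $r^\dagger<\rho(\infty)$. Thus $s_{n+1}/s_n\to D(r^\dagger,\infty)/c<\hat D(\infty)/c<1$, again a contradiction.

**Stability.** Let $J$ be the Jacobian of $F$ at the fixed point, where $\omega U=r$ and $D=c$. Put $\theta=s|D_s|/c>0$. From $M_s=U-ra+sU_s$ and $S_s=D-rb+sD_s$ we get
$$J=\begin{pmatrix}\omega a& r(1-\omega a)+\omega\eta\theta c\\ b/c&1-rb/c-\theta\end{pmatrix}.$$
Consequently
$$\det(I-J)=\theta\big(1-\omega(a+\eta b)\big),\qquad \det J=\omega a-rb/c-\theta\omega(a+\eta b).$$
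Both eigenvalues lie in the open unit disc if $\det(I-J)>0$, $\det(I+J)>0$ and $\det J<1$. The first condition follows from Lemma 1. For $\omega<0$, the other two follow from Lemmata 8 and 2.

For $\omega\ge0$, Lemma 2 gives $\operatorname{tr}J>0$ and $\det J\ge0$, so $\det(I+J)>0$. If $rb\ge0$, then $\det J\le\omega a<1$. This covers $r>0$, because then $D<1$ and so $b>0$.

If $r<0<b$, Lemmata 5(b) and 6(a) give $|r|b/c<\theta/2$. Then $S_s>0$ forces $\theta<2$, and $\det J<\omega a(1-\theta)+\theta/2<1$. ∎

### A2.2 Proof of Theorem 2

Use the coordinates $(m,\sigma)$ with $\sigma=s^2$. On compact sets of $m\ne0$, replace $f$ by its analytic branch through $m$. This changes $M$, $S^2$ and their first derivatives by terms that vanish faster than any power of $\sigma$. So $F$ is $C^1$ up to $\sigma=0$ there. Its Jacobian at $(m,0)$ is triangular, with diagonal entries $\omega f'(m)$ and $\tau f'(m)^2$.

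*Part 1.* The function $\omega f(m)-m$ is strictly convex on $m\le0$. As $\omega\beta>1$, it has a zero $m_0<0$ with $\omega f'(m_0)<1$, and it is negative on $(m_0,0)$. Uniformly on $[m_0,m_0/2]$,
$$M=\beta(e^{m+\sigma/2}-1)+O(\sigma^3),\qquad S^2/\sigma=f'(m)^2\big(1+\tfrac32\sigma+O(\sigma^2)\big).$$
Fix a small $\sigma>0$. Then $\omega M-m$ is positive at $m_0$ and negative at $m_0/2$, so it vanishes at some $m$ between them. Choosing $\tau=\sigma/S^2$ makes $(m,\sigma)$ a fixed point. Since $S^2/\sigma>f'(m_0)^2$, we also have $\tau f'(m_0)^2<1$. Hence $(m_0,0)$ attracts a neighborhood of itself.

*Part 2.* For $m>0$, the second iterate of $\omega f$ is $|\omega|\beta(1-e^{-|\omega|\lambda m})$. This function is bounded and strictly concave, with slope $\omega^2\lambda\beta>1$ at zero. It therefore has a positive fixed point with slope in $(0,1)$. Since $\tau f'^2<1$, the resulting two-cycle on $\sigma=0$ attracts a neighborhood of itself. ∎

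### A2.3 Lemmata for Both Signs of $\omega$

**Lemma 1 (Slope inequality).** *On $\mathbb H$,*
$$\min(a,\lambda)\le a+\eta b<\beta .$$
*If $D<\lambda$, then $b>0$. In particular, $\min(D,\lambda)$ is nondecreasing in $r$.*

*Proof.* For a weight $w\ge0$ put $\langle w\rangle=\mathrm E[w(Z)Y]/\mathrm Ew(Z)$. By Chebyshev's inequality, $\langle w\rangle$ strictly decreases when $w$ is multiplied by a nonnegative, nonincreasing function that is not constant on its support. By (3), $\langle k\rangle=-1/\eta$.

Take $w=\beta-f'$. The ratio $k/w$ equals $1-|z|/(e^{|z|}-1)$ for $z<0$ and $0$ for $z>0$, so it is nonincreasing. Hence $\langle w\rangle>-1/\eta$, and
$$b=-(\beta-a)\langle w\rangle<(\beta-a)/\eta .$$

Next take $w=\mathbf 1_{z<0}$. Then $-1/\eta<\langle w\rangle<0$. The variable $p-\lambda$ vanishes on $Z>0$ and is increasing on $Z<0$. Chebyshev's inequality, conditional on $Z<0$, gives
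$$b=\mathrm E[(p-\lambda)Y]\ge(a-\lambda)\langle w\rangle .$$
So $b\le0$ implies $D\ge a\ge\lambda$ and $\eta b\ge\lambda-a$. For $b>0$ the lower bound is trivial. ∎

**Lemma 2 (Embedding).** *We have $S_s>0$. The map $(M,S)$ is injective on $\mathbb H$ and has positive Jacobian determinant.*

*Proof.* Put $u=(z-m)/s$ and $u'=(z'-m)/s$. Hoeffding's covariance formula gives
$$S^2=2\iint_{z<z'}f'(z)f'(z')\,\Phi(u)\Phi(-u')\,dz\,dz' .$$
Moreover,
$$s\,\partial_s\log\big(\Phi(u)\Phi(-u')\big)=\frac{u'\phi(u')}{\Phi(-u')}-\frac{u\phi(u)}{\Phi(u)} .$$
This is positive for $u\le0\le u'$. For $0<u<u'$ it is positive because $\phi(u)/\Phi(-u)$ increases and $\Phi(-u)<\Phi(u)$. The case $u<u'<0$ is symmetric. Hence $S_s>0$.

For the rest we use a classical count of sign changes. The difference of two distinct normal densities changes sign at most twice. So does the derivative of a normal density in a nonzero parameter direction. Since $f$ is strictly increasing, some polynomial in $f$ of degree at most two has the same sign pattern. Neither function can therefore be orthogonal to all of $1,f,f^2$. This proves injectivity and nonsingularity.

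The determinant $aS_s-bM_s$ thus has constant sign, and it is positive wherever $b=0$. Such a point exists: on $r=0$ we have $b<0$ for small $s$, and $b>0$ at $s=1$ by Lemma 1. ∎

**Lemma 3 (The curve of stationary means).** *Let $|\omega|\le1/\beta$.*

(a) *For each $s\in(0,\infty]$ there is a number $\rho(s)$ such that $r-\omega U(r,s)$ has the sign of $r-\rho(s)$. We have $\rho(1)=0$, and $\rho'$ has the sign of $\omega$.*

(b) *The functions $\rho$ and $\hat D$ extend continuously to $[0,\infty]$, with $\rho(0)=\rho_0$ and $\rho(\infty)=\rho_\infty$. Also $\hat m(s)\to0$ as $s\to0$.*

(c) *$\hat D$ decreases strictly from $\tau_-^{-1/2}$ to $\tau_+^{-1/2}$.*

*Proof.* The function $r-\omega U$ has slope $1-\omega a>0$. It tends to $\pm\infty$ as $r\to\pm\infty$, since $-\beta/s\le U\le\lambda\psi(r)$ and $|\omega|\lambda<1$. The normalization of $f$ gives $\rho(1)=0$. Implicit differentiation and Lemma 1 give
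$$\rho'=\frac{\omega U_s}{1-\omega a},\qquad \hat D'=-|D_s|\,\frac{1-\omega(a+\eta b)}{1-\omega a}<0 .$$

At $s=0$, the increasing function $r-\omega U=(1-\omega\beta)r+\omega\delta\psi(r)$ has a zero if $\omega<1/\beta$. The claims about limits then follow by continuity.

If $\omega=1/\beta$, this function is positive, so $\rho(s)\to-\infty$ as $s\to0$. For $s<1$ we have $\hat m(s)\in[-1,0]$. Its limit points as $s\to0$ solve $m=\omega f(m)$, so $\hat m(s)\to0$. Now (2) gives $a\to\beta$, and (4) gives $\hat D\to\beta$. ∎

**Lemma 4 (Small and large variance).**

(a) *$0<R_r(r,0)<1.22$ and $0<R_r(r,\infty)\le1$.*

(b) *$R(r,0)<r$ for $r\ge0$, and $R(r,s)\le r_++1$ for all $r,s$.*

(c) *As $(m,s)\to(0,0)$, uniformly in $r$, we have $D(r,s)=D(r,0)+o(1)$ and $R(r,s)=R(r,0)+o(1+|r|)$. Also $R(r,0)/r\to1$ as $|r|\to\infty$.*

(d) *On $\{m\ge-2\max(1,s)\}$, the function $D$ lies between two positive constants.*

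*Proof.* (a) We have $R_r=(a-Rb)/D$, with $a\le D$. At $s=\infty$, $a=\lambda\Phi(r)$ and $Rb=\lambda R^2\Phi(-r)$. Cauchy–Schwarz gives $U^2<\Phi(r)(U^2+D^2)$, so $0<Rb<a$.

At $s=0$ we have $D\ge a>\lambda$ and
$$U=\beta r-\delta\psi(r)=\lambda r-\delta\psi(-r),\qquad b=-\delta C/D,\qquad C=\lambda\phi(r)+\delta\Phi(r)\psi(-r).$$
The identity $\phi(r)=\Phi(r)\psi(-r)+\Phi(-r)\psi(r)$ gives $C\le\beta\phi(r)$. Since $\psi/\Phi$ increases, it also gives $C\le\frac12(\lambda+\beta)\phi(r)$ for $r\ge0$.

If $U\le0$, then $|U|\le\beta r_-+\delta\phi_0$, and
$$0\le Rb\le(\beta\phi(1)+\delta\phi_0^2)\,\delta\beta/\lambda^2<0.61<a .$$
If $U>0$, then $r>0$ and $U<\lambda r$, so
$$0<-Rb/D\le\tfrac12(\alpha^2-1)\,r\phi(r)<0.22 .$$

(b) The first claim follows from $U<\lambda r$ and $D>\lambda$. For the second, (3) gives $R(r,s)\le R(r,\infty)$. Now use (a) and $R(0,\infty)=(\pi-1)^{-1/2}<1$.

(c) We have $|f'(z)-h_0'(z)|\le\beta|z|$ and $|f(z)-h_0(z)|\le\beta z^2/2$. The Gaussian Poincaré inequality gives $|D(r,s)-D(r,0)|\le\beta\sqrt{m^2+s^2}$. Also $|U(r,s)-U(r,0)|\le\frac\beta2\sqrt{m^2+s^2}\sqrt{1+r^2}$. The last claim follows from the formula for $U(r,0)$.

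(d) On this set, $a\ge\lambda\Phi(-2)$ if $s\ge1$, and $a\ge\frac12\beta e^{-2}$ if $s\le1$. Apply (4). ∎

### A2.4 Lemmata for Positive $\omega$

In this subsection $0<\omega\le1/\beta$. By Lemma 3, $\hat m$ is negative on $(0,1)$ and increases from $0$ to $\infty$ on $[1,\infty)$.

At a point with $r=-t<0$, regard $p$ as a function of the value $\xi$ of $G$. For $\xi<t$ it has derivative
$$q(\xi)=\beta se^{s(\xi-t)}\le\beta s .$$
It jumps by $-\delta$ at $\xi=t$ and is constant afterwards.

**Lemma 5 (The negative part of the curve).** *Let $0<y<1$, $t=-\rho(y)$ and $\varepsilon=ty=|\hat m(y)|$.*

(a) *$\varepsilon<0.118$.*

(b) *$D(r,s)<\beta(1-1.47\varepsilon)$ whenever $-t\le r\le0$ and $s\ge y$.*

(c) *The function $y\mapsto y|\hat m(y)|$ is increasing on $(0,0.29]$.*

*Proof.* At the point $(m,s)=(-\varepsilon,y)$ we have
$$M=-\varepsilon/\omega\le-\beta\varepsilon,\qquad N\ge-M\ge\beta\varepsilon. \tag{8}$$

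(a) Consider $f(-\varepsilon+x)+f(-\varepsilon-x)+2\beta\varepsilon$ for $x\ge0$. For $x\le\varepsilon$ it is positive, because $f(z)>\beta z$ for $z<0$. For $x>\varepsilon$ it is at least $2\delta\varepsilon-A$, because $f(z)\ge\lambda z-A$. By (8), its expectation at $x=y|G|$ is at most zero. So $\varepsilon<A/(2\delta)<0.118$.

(b) At $(-\varepsilon,y)$, Fubini's theorem gives
$$N=\int_{-\infty}^tq\,\Phi,\qquad \frac{M+\beta\varepsilon}y=\int_{-\infty}^tq\,\psi-\delta\psi(-t).$$
Both $q$ and $\psi/\Phi$ increase. Chebyshev's inequality with weight $\Phi$ on $(-\infty,t)$ gives $\int q\psi\ge N\Psi(t)/\psi(t)$. With (8) we obtain
$$\frac{\delta\Phi(-t)}{\beta\varepsilon}\ge\frac{\Phi(-t)}{\psi(-t)}\cdot\frac{\Psi(t)}{\psi(t)} . \tag{9}$$
The right side increases with $t$.

Now take $(r,s)$ as in the statement, and put $w=\min(\beta-p,\delta)$ and $W=\mathrm Ew$ at that point. Since $0<p\le\beta-w$ and $\operatorname{Var}w\le W(\delta-W)$, (4) gives $D^2\le(\beta-W)^2+\frac12W(\delta-W)$. Hence
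$$D\le\beta-W+\frac{W(\delta-W)}{4(\beta-W)}\le\beta-\Big(1-\frac{\delta}{4\beta}\Big)W\le\beta-0.899\,W. \tag{10}$$
On $G>t$ we have $Z>0$, and on $G<0$ we have $Z\le yG$. Therefore
$$\frac W{\beta\varepsilon}\ge\frac{\delta\Phi(-t)}{\beta\varepsilon}+\frac1\varepsilon\,\mathrm E\min\big(1-e^{-yG_-},\,\delta/\beta\big).$$
If $t\le t_1$, then $y\ge\varepsilon/t_1$. Since $\min(1-e^{-x},\delta/\beta)\ge x-\frac58x^2$ for $x\ge0$, the second term is then at least $\phi_0/t_1-\frac5{16}\cdot0.118/t_1^2$. We bound the first term by (a) when $t\le0.5$, and by (9) otherwise. The resulting lower bounds are:

| range of $t$ | $(0,0.5]$ | $[0.5,0.7]$ | $[0.7,1]$ | $[1,\infty)$ |
|---|---|---|---|---|
| first term | 1.05 | 1.162 | 1.35 | 1.69 |
| second term | 0.65 | 0.494 | 0.36 | 0 |

In every case $W>1.65\,\beta\varepsilon$. As $0.899\cdot1.65>1.47$, (10) proves the claim.

(c) We have $(y|\hat m|)'=y(t-\hat m')$ and $\hat m'=M_s/(1/\omega-a)$. So it suffices to show $M_s<t(\beta-a)$ at $(-\varepsilon,y)$. Gaussian integration by parts gives
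$$M_s=\mathrm E[pG]\le\beta y\Phi(t)-\delta\phi(t).$$
By (2) and (8), $\beta-a\ge\beta ty+\delta\Phi(-t)$. It is therefore enough that
$$\beta y\big(\Phi(t)-t^2\big)<\delta\big(\phi(t)+t\Phi(-t)\big).$$
This is clear for $t\ge1$. For $t\le1$, the left side is at most $0.29\,\beta(\frac12+\frac14\phi_0^2)<0.276$. The right side is concave on $[0,1]$ and exceeds $0.282$ at both endpoints. ∎

**Lemma 6 (Descent along power curves).**

(a) *If $-0.118\le m<0$ and $D\le\beta(1-1.47|m|)$, then $2|r|b<s|D_s|$.*

(b) *Consider a curve $r(s)=-Cs^{-\vartheta}$ for $s\in[u,v]$, with $C>0$, $0\le\vartheta\le2$ and $0<u<v$. Suppose $|m|\le\varepsilon\le0.118$ along it. If $D\le\beta(1-1.47\varepsilon)$ at one of its endpoints, then $D(r(v),v)<D(r(u),u)$.*

*Proof.* (a) Put $t=-r$ and $T(\xi)=\mathrm E[Y\mathbf 1_{G>\xi}]>0$. As a function of $\xi<t$, the variable $k(Z)/s$ has derivative $(\xi-t)q(\xi)$. Thus
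$$b=\int_{-\infty}^tqT\,d\xi-\delta T(t),\qquad s|D_s|=\int_{-\infty}^t(t-\xi)\,qT\,d\xi .$$
Suppose $2tb\ge s|D_s|$. Then $2t\delta T(t)\le\int_{-t}^t(t+\xi)\,qT\,d\xi$. The ratio $T(\xi)/\Phi(-\xi)=\mathrm E[Y\mid G>\xi]$ increases, so
$$\delta\Phi(-t)\le\frac{\beta s}{2t}\int_{-t}^t(t+\xi)\Phi(-\xi)\,d\xi=\beta|m|\,j(t),\qquad j(t):=\frac14+\int_0^1x\Phi(-tx)\,dx .$$
The function $j$ decreases, with $j(0)=\frac12$ and $j(1)=\frac12-\frac12\phi(1)<0.380$. Hence $\Phi(-t)\le0.059\,\beta/\delta<\Phi(-1)$, which means $t>1$. It follows that
$$\delta\Phi(-t)<0.380\,\beta|m|,\qquad N\le\beta\,\mathrm EZ_-=\beta|m|\,\psi(t)/t<1.084\,\beta|m| .$$
By (2) and (4), $D\ge a>\beta(1-1.464|m|)$, contrary to the hypothesis.

(b) Along the curve, $s\,dD/ds=\vartheta|r|b-s|D_s|$. By (a), this is negative wherever $D\le L:=\beta(1-1.47\varepsilon)$. If $D\le L$ at $s=u$, then $D$ decreases strictly on the whole curve. Otherwise $D(r(u),u)>L\ge D(r(v),v)$. ∎

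**Lemma 7 (Main estimate).** *If $0<u<v<\infty$ and $x,y\in[u,v]$, then*
$$H(\hat m(x),v)<H(\hat m(y),u).$$

*Proof.* For $z<1$, Lemmata 5(a), 5(b) and 6(b), with $\vartheta=1$, give
$$H(\hat m(z),s)<\hat D(z)\ \text{ for }s>z,\qquad H(\hat m(z),s)>\hat D(z)\ \text{ for }s<z. \tag{11}$$

*Case 1: $v\ge1$.* Here $\hat m(x)\le\hat m(v)$ and $\hat D(v)\le1<\lambda$. By Lemma 1, the left side is at most $\hat D(v)$. The right side exceeds $\hat D(v)$ in each of three situations:

- If $y<1$, it is at least $\hat D(y)$, by (11).
- If $u\ge1$, it is at least $\hat D(u)$, by Lemma 1.
- If $u<1\le y$, it is at least $\min(\lambda,D(0,u))>1$, by Lemma 1.

*Case 2: $v<1$ and $x\ge y$.* By (11),
$$H(\hat m(x),v)\le\hat D(x)\le\hat D(y)\le H(\hat m(y),u).$$
At least one of these inequalities is strict, because $u<v$.

In the two remaining cases, $v<1$ and $x<y$. Put $r_1=\hat m(x)/v$ and $r_2=\hat m(y)/u$. Both are negative, and we must show $D(r_1,v)<D(r_2,u)$.

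*Case 3: $r_1\ge r_2$.* Since $|\rho|$ decreases on $(0,1)$,
$$1\le\frac{r_2}{r_1}=\frac{\rho(y)}{\rho(x)}\cdot\frac yx\cdot\frac vu\le\Big(\frac vu\Big)^2 .$$
So a power curve with $0\le\vartheta\le2$ joins $(r_2,u)$ to $(r_1,v)$. Along it $|m|$ is monotone. Hence $|m|\le\varepsilon:=|\hat m(z)|$, where $z\in\{x,y\}$ maximizes $|\hat m|$. We have $v\ge z$ and $r_1\ge\hat m(z)/v\ge\rho(z)$, so Lemma 5(b) applies at $(r_1,v)$. Lemma 6(b) finishes this case.

*Case 4: $r_1<r_2$.* Then $x|\hat m(x)|>y|\hat m(y)|$, so $v\ge y>0.29$ by Lemma 5(c). Also $\rho(u)\le r_1<r_2\le\rho(v)$. By Lemma 3(a),
$$U(r_2,v)-U(r_1,u)\ge(r_2-r_1)/\omega\ge\beta(r_2-r_1).$$
By (2), $U(r_2,u)-U(r_1,u)\le(\beta-\delta\Phi(r_1))(r_2-r_1)$. Subtracting, and using Lemma 5(a),
$$\ell:=\frac{U(r_2,v)-U(r_2,u)}{r_2-r_1}\ge\delta\Phi(r_1)\ge\delta\Big(\frac12-\frac{0.118\,\phi_0}{0.29}\Big)>0.238 .$$
At $s=v$ the density of $Z$ is at most $\phi_0/v$. Hence, for every $r$,
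$$a(r,v)-\lambda\le A\phi_0/v<0.230<\ell .$$

For $r\in[r_1,r_2]$, define $s(r)\in[u,v]$ by
$$U(r,v)-U(r,s(r))=\ell\,(r-r_1).$$
A solution exists because $U(r,v)-U(r,u)$ decreases in $r$ and so is at least $\ell(r_2-r_1)$. It is unique and smooth because $U_s>0$. Moreover $s(r_1)=v$ and $s(r_2)=u$.

Differentiation gives $U_s\,s'=a(r,v)-a(r,s)-\ell$. By Lemma 1 and $a(r,s)\ge a(r,v)$,
$$\eta\,\frac{d}{dr}D(r,s(r))=\eta b+a(r,s)-a(r,v)+\ell\ \ge\ \ell-\big(a(r,v)-\lambda\big)_+>0 .$$
Hence $D(r_1,v)<D(r_2,u)$. ∎

### A2.5 Lemmata for Negative $\omega$

In this subsection $\gamma=-\omega\in(0,1/\beta]$.

**Lemma 8 (No period two).** *Every fixed point of $F^2$ in $\mathbb H$ is a fixed point of $F$, and the Jacobian $J$ there satisfies $\det(I+J)>0$.*

*Proof.* We first show that on all of $\mathbb H$,
$$b,\ M_s\in\big[-\tfrac12\delta,\ \tfrac54(\beta-a)\big]. \tag{12}$$
Each of $b$ and $M_s$ equals
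$$\operatorname{Cov}(-f(Z)_-,X)-\delta\operatorname{Cov}(\mathbf 1_{Z>0},X),$$
where $X\in\{Y,G\}$ is an increasing function of $Z$ with variance one. Both covariances are nonnegative, and the second is at most $\frac12$. So it suffices to show $\operatorname{Var}f(Z)_-\le\frac{25}{16}(\beta-a)^2$.

We use a standard argument from reliability theory [2]. The survival function $Q(x)=\mathrm P(f(Z)_->x\mid Z<0)$ is proportional to $\Phi((\log(1-x/\beta)-m)/s)$ on $[0,\beta)$. It is therefore log-concave, and $Q(x+y)\le Q(x)Q(y)$. Integration over $x,y\ge0$ gives $\mathrm Ef(Z)_-^2\le2N^2/\Phi(-r)$. With $\zeta=\Phi(r)/\Phi(-r)$,
$$\operatorname{Var}f(Z)_-\le N^2(1+2\zeta)\le\tfrac{25}{16}N^2\big(1+\tfrac25\zeta\big)^2\le\tfrac{25}{16}(\beta-a)^2 .$$
The middle inequality is $(\frac34-\frac12\zeta)^2\ge0$. The last uses (2), $N\le\beta\Phi(-r)$ and $\delta/\beta>\frac25$. This proves (12).

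Now suppose $F$ exchanges $P_1=(m_1,s_1)$ and $P_2=(m_2,s_2)$, where $s_1\le s_2$. We allow $P_1=P_2$. Put $t=-m_2/s_2$, and suppose $t\ge0.45$. By (3),
$$m_1/s_2=-\gamma U(-t,s_2)\le-\gamma U(-t,0)\le t+\tfrac\delta\beta\psi(-t).$$
Also $ts_2=\gamma M(P_1)\le\gamma\lambda s_2\,\psi(m_1/s_2)$. Together these give
$$\alpha t\le\psi\big(t+\tfrac\delta\beta\psi(-t)\big)\le t+\big(1+\tfrac\delta\beta\big)\psi(-0.45)<t+0.3 .$$
This contradicts $(\alpha-1)\cdot0.45>0.302$. Hence $t<0.45$, and
$$c=\frac{S(P_2)}{s_1}\ge D(-t,s_2)>D(-0.45,\infty)>0.45>\tfrac58\delta .$$
Here we used $D(r,\infty)^2=\lambda^2(\Phi(r)+r\psi(r)-\psi(r)^2)$.

Let bars denote averages over the segment from $P_1$ to $P_2$. The averaged Jacobian of $F$ satisfies $(I+\bar J)(P_2-P_1)=0$. By (12) and $S_s>0$,
$$\frac c\gamma\det(I+\bar J)=\Big(\frac1\gamma-\bar a\Big)\big(c+\overline{S_s}\big)+\bar b\,\overline{M_s}\ \ge\ (\beta-\bar a)\big(c-\tfrac58\delta\big)>0 .$$
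Thus $P_1=P_2$, and both claims follow. ∎

**Theorem 3 (Bonino [3]).** *Let $h$ be an orientation-reversing homeomorphism of the 2-sphere with no point of least period two. Then the complement of its fixed point set is covered by invariant open sets on which $h$ is conjugate to $(x,y)\mapsto(x+1,-y)$ or to $(x,y)\mapsto\frac12(x,-y)$.*

In particular, every point that is not fixed has a neighborhood disjoint from all its forward images. No orbit accumulates at such a point.

**Lemma 9 (Accumulation points).** *Every accumulation point in $\mathbb H$ of an orbit of $F$ is a fixed point.*

*Proof.* By Lemma 2, $F$ is an orientation-reversing open embedding of $\mathbb H$ into itself. We extend it to a homeomorphism by the usual direct limit. Let $X$ be the quotient of $\mathbb H\times\{0,1,2,\dots\}$ by the identifications $(P,j)\sim(F(P),j+1)$.

The space $X$ is an increasing union of open copies of $\mathbb H$. It is therefore a Hausdorff, second countable, simply connected, noncompact surface, and so it is homeomorphic to the plane.

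The map $[P,j]\mapsto[F(P),j]$ is a homeomorphism of $X$, with inverse $[P,j]\mapsto[P,j+1]$. It agrees with $F$ on each copy of $\mathbb H$. Hence it reverses orientation and, by Lemma 8, has no point of least period two. Extend it to the one-point compactification of $X$ by fixing the point at infinity, and apply Theorem 3. ∎

## A3 References

[1] B. Alarcón, V. Guíñez, C. Gutierrez. Planar embeddings with a globally attracting fixed point. arXiv:math/0703466, 2007.

[2] R. E. Barlow, F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.

[3] M. Bonino. A Brouwer-like theorem for orientation reversing homeomorphisms of the sphere. *Fundamenta Mathematicae* 182(1):1–40, 2004.

[4] A. Combette, N. Pustelnik, A. Venaille. Correlation flow governs learning at criticality. arXiv:2608.08350, 2026.

[5] J.-L. Gouzé, K. P. Hadeler. Monotone flows and order intervals. *Nonlinear World* 1:23–34, 1994.

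[6] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML 2019. arXiv:1902.06853.

[7] A. Joudaki, T. Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.

[8] G. Klambauer, T. Unterthiner, A. Mayr, S. Hochreiter. Self-normalizing neural networks. NIPS 2017. arXiv:1706.02515.

[9] J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021, Section 26.3.

[10] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NIPS 2016. arXiv:1606.05340.

[11] H. L. Smith. The discrete dynamics of monotonically decomposable maps. *Journal of Mathematical Biology* 53:747–758, 2006.

[12] M. Zaied. Geometry, not statistics: SaluNet for normalization-free CNNs and Transformers. arXiv:2606.02927, 2026.
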